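# When the ELBO Can Replace the Likelihood: Variational Gaps, Baselines, and Off-Policy Training of Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion models have no tractable likelihood, so post-training methods commonly substitute the evidence lower bound (ELBO). We determine when this substitution recovers the KL-regularized optimal policy. With the usual grouped-mean baseline it does not. A Gaussian diffusion can attain zero loss while sampling exactly from any prescribed regular distribution, and a masked diffusion of length $H$ can do so up to total variation $3/H$. We then show that the variational gap acts as probability mass that no dataset covers, so that pessimism, in the form of a constant baseline shift $\delta$, removes it. With standardized advantages, a shift $0<\delta\le\chi^2(\pi^*\|\mu)^{-1/2}$ recovers the optimal policy $\pi^*$ exactly from an unknown behavior distribution $\mu$, and both ends of this range are sharp. An estimator built from Monte Carlo denoising losses attains the rate that is minimax optimal even when exact likelihoods are available. It uses no importance weights, no critic, and no samples from the model being trained.

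## 1 Introduction

Diffusion models for images, text and control are increasingly fine-tuned against rewards. The objectives are usually borrowed from autoregressive models and involve the log-likelihood of a response, which a diffusion model cannot evaluate. The common workaround is to use the ELBO instead (Wallace et al., 2024; Zhu et al., 2025; Yu et al., 2026). One random corruption of the response and one network call give an unbiased estimate of it.

The literature disagrees on whether this is sound. Zhu et al. (2025) regard the resulting preference loss as a reliable surrogate, since the gap is small for well-trained models and the loss only involves differences. Wang et al. (2025) and Hu et al. (2026) object that lowering the ELBO of a bad response need not lower its probability. **Can ELBO evaluations on off-policy responses identify the optimal policy, and if so, at what statistical cost?**

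The known ways around the gap need additional resources. Reward-weighted denoising needs importance weights, and hence the behavior density. Path-space losses evaluate the network along a whole denoising trajectory (Richter and Berner, 2024; Venkatraman et al., 2024). Self-distillation keeps the bound tight by sampling from the current model (Jiang et al., 2026). To our knowledge, no recovery guarantee was known for the ELBO surrogate with an unknown behavior distribution (see Appendix A).

Our approach comes from the analysis of autoregressive policies by Cao, Yuan and Xie (2026). They show that the grouped-mean update minimizes the variance of the regularized return. They also show that shifting the baseline by a constant is a form of pessimism, which keeps probability from escaping to responses outside the data. We observe that the exponentiated ELBO is a sub-probability density. Its missing mass has also escaped, and no choice of data can cover it. Diffusion training therefore faces a partial-coverage problem even on-policy, and the same remedy applies.

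**Contributions.**

*(1) Non-identifiability under the grouped mean.* Known up to an additive constant, the ELBO places essentially no constraint on what a model samples (Theorems 1 and 2). Gradient flow from the reference model can converge to such a spurious solution (Proposition 3).

*(2) A characterization of stationary points.* For masked diffusions, we describe the stationary points of every weighted-ELBO update (Proposition 4). Any positive shift leaves exactly one, and it has no gap (Theorem 5).

*(3) Exact off-policy recovery at the optimal rate.* Standardizing the advantage removes the bias of the shift, up to a sharp threshold (Theorem 7). We prove a finite-sample bound under single-policy coverage that allows misspecification and noisy ELBO estimates (Theorem 8), and a matching lower bound (Proposition 9).

## 2 Preliminaries

### 2.1 Diffusion Models and Their ELBOs

A model $\theta$ has a sampling distribution $p_\theta$ and an ELBO $\ell_\theta$. Its *gap* is $\Gamma_\theta:=\log p_\theta-\ell_\theta\ge0$. We consider two standard families.

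**Masked diffusion.** Responses lie in $\mathcal X=\mathcal A^H$, with $2\le|\mathcal A|<\infty$. A denoiser specifies a positive distribution $p_\theta(\cdot\mid i,x_S)$ on $\mathcal A$ for each partial response $x_S$ and position $i\notin S$. Unmasking in the order $\sigma$ gives $p^\sigma_\theta(x)=\prod_k p_\theta(x_{\sigma_k}\mid\sigma_k,x_{\sigma_{<k}})$. With $\sigma$ uniform,

$$p_\theta=\mathbb E_\sigma\, p_\theta^\sigma,\qquad \ell_\theta(x)=\mathbb E_\sigma\log p^\sigma_\theta(x)=\sum_{S}\sum_{i\notin S}w_{|S|}\log p_\theta(x_i\mid i,x_S),\qquad w_k:=\frac1{H\binom{H-1}{k}}.$$

This is the any-order form of the ELBO (Hoogeboom et al., 2022). The *tabular* family has one softmax logit $\theta(a\mid i,x_S)$ per entry.

We call $\theta$ *coherent* if $p_\theta^\sigma$ does not depend on $\sigma$, or equivalently if $\Gamma_\theta\equiv0$. Each positive distribution has exactly one coherent denoiser, given by its conditionals.

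**Gaussian diffusion.** A bounded Borel drift $b$ defines $p_b$ as the law of $Y_1$, where $dY_t=b(t,Y_t)\,dt+dW_t$ in $\mathbb R^d$ and $Y_0=0$. Let $\varphi_t$ be the $N(0,tI)$ density. The noising process is the Brownian bridge to $x$, with marginals $q_t(\cdot\mid x)=N(tx,t(1-t)I)$. The ELBO is

$$\ell_b(x)=\log\varphi_1(x)+\int_0^1\mathbb E_{y\sim q_t(\cdot|x)}\Big[b(t,y)\cdot\frac{x-y}{1-t}-\frac12|b(t,y)|^2\Big]dt.\tag{1}$$

Up to terms free of $b$, the integrand is the negative denoising loss.

### 2.2 Off-Policy Policy Gradient with the ELBO

**Target.** We want to sample from $\pi^*=e^f/Z$. For post-training with reward $r$ and KL coefficient $\beta$, we take $f=\ell_{\rm ref}+r/\beta$. If the reference model has no gap, this $\pi^*$ maximizes $\mathbb E_\pi r-\beta\,\mathrm{KL}(\pi\|\pi_{\rm ref})$. Taking $-f$ to be an energy gives the problem of training a neural sampler. Prompts are suppressed until Section 5.2.

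**Coverage.** Responses come from an unknown distribution $\mu$. We write $\chi^2:=\chi^2(\pi^*\|\mu)$ and assume $f-\ell_\theta\in L^2(\mu)$.

**Update.** The grouped-mean advantage and its variance are

$$A_\theta:=f-\ell_\theta-\mathbb E_\mu[f-\ell_\theta],\qquad V(\theta):=\mathbb E_\mu A_\theta^2 .$$

Lowering the baseline by $\delta$ gives the update

$$U_\delta(\theta):=\mathbb E_\mu\big[(A_\theta+\delta)\nabla\ell_\theta\big].$$

For fixed $\mu$ it equals $-\nabla\mathcal L_\delta$, where $\mathcal L_\delta:=\frac12V+\delta\,\mathbb E_\mu[f-\ell_\theta]$. With exact likelihoods, $U_0$ and $U_\delta$ are, up to scaling, the GRPG and AsymRE updates studied by Cao et al. (2026).

## 3 The Grouped Mean Does Not Identify the Sampler

The loss $V$ vanishes whenever $\ell_\theta-f$ is constant. The same condition minimizes the population DPO loss with ELBOs under Bradley–Terry labels. For an exact likelihood, normalization would then force $p_\theta=\pi^*$. For an ELBO, it forces almost nothing.

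Let $C_b^2$ denote the functions with bounded continuous derivatives of orders zero to two.

**Theorem 1.** *Let $d\ge2$. Let $p=e^g\varphi_1$ be any probability density such that $g$ and $G:=\log p-f$ lie in $C_b^2$. Fix $\Lambda>0$ with $\Lambda\ge2\|G\|_\infty+\frac12\|\Delta G\|_\infty$. Then there is a bounded drift $b$ with*

$$p_b=p\qquad\text{and}\qquad \ell_b(x)=f(x)-\Lambda\quad\text{for every }x.$$

*It differs by at most $\sqrt{6\Lambda}$ in supremum norm from a drift that samples $p$ with no gap.*

*Proof sketch.* Start from the gap-free drift for $p$, with marginals $p_t$, and add a field $v$ with $\operatorname{div}(p_tv)=0$. The marginals do not change, while the ELBO of $x$ drops by the mean kinetic energy of $v$ along the bridge to $x$. We choose an energy density that makes this drop equal $G(x)+\Lambda$. An eikonal equation for the stream function then produces a field with that energy density. See Appendix C.1. ∎

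For example, suppose the reference has no gap and $\log(\pi_{\rm ref}/\varphi_1),r\in C_b^2$. One zero-loss model then samples exactly from $\pi_{\rm ref}$. Another samples from the distribution proportional to $\pi_{\rm ref}e^{-r/\beta}$, which is optimal for the opposite reward.

**Theorem 2.** *Let $H\ge2$. For every $f:\mathcal A^H\to\mathbb R$ and every positive distribution $p$, there is a masked diffusion $\theta$ such that $\ell_\theta-f$ is constant and $\mathrm{TV}(p_\theta,p)<3/H$. Moreover, one can arrange that $p^\sigma_\theta=p$ for any one prescribed order $\sigma$.*

See Appendix C.2 for the proof. The construction may use very large logits, so one might hope that training never finds such a model. It does, even when the reward depends on a single token.

**Proposition 3.** *Let $\mathcal X=\{\pm1\}^H$ with $H\ge2$, let $\pi_{\rm ref}$ be uniform, and let $r(x)=x_1$. Run $\dot\theta=U_0(\theta)$ in the tabular family from zero logits, with either $\mu=\pi_{\rm ref}$ or $\mu=p_\theta$. The flow converges to a model with $V=0$ and expected reward at most $(1+3/\beta)/H$. The expected reward of $\pi^*$ is $\tanh(1/\beta)$.*

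The flow fits the reward mainly through the fully masked context. The sampler predicts $x_1$ from that context with probability only $1/H$. See Appendix C.3.

## 4 A Shifted Baseline Closes the Gap

This section concerns the tabular masked family. Any update that weights responses and ascends their ELBOs has the form $\sum_xM(x)\nabla\ell_\theta(x)$ for a signed measure $M$, which may depend on $\theta$. We apply the telescoping argument of Cao et al. (2026, Proposition 1) to all unmasking orders at once.

**Proposition 4.** *We have $\sum_xM(x)\nabla\ell_\theta(x)=0$ if and only if $M=M(\mathcal X)\,p^\sigma_\theta$ for every order $\sigma$. Hence, at a stationary point, either $M\equiv0$, or $\theta$ is coherent and $M$ is a nonzero multiple of $p_\theta$.*

For $U_\delta$, the measure is $M=\mu\cdot(A_\theta+\delta)$, whose total mass is $\delta$. The grouped mean is therefore the only baseline under which stationarity fails to force the gap to zero.

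**Theorem 5.** *Let $\delta>0$.*

1. *For a fixed positive $\mu$, the update $U_\delta$ has exactly one stationary denoiser. It is coherent, with distribution*
$$T_\delta(\mu):=\arg\min_p\Big\{\mathrm{KL}(p\|\pi^*)+\frac\delta2\chi^2(p\|\mu)\Big\}.$$
*Gradient flow converges to it from every initialization.*
2. *For $\mu=p_\theta$, the only stationary denoiser is the coherent denoiser of $\pi^*$.*
3. *Let $\mu_0$ be positive and $\mu_{j+1}=T_\delta(\mu_j)$. Let $\omega_j$ be the maximum minus the minimum of $\log(\mu_j/\pi^*)$. Then*
$$\omega_{j+1}+\log(1+\omega_{j+1}/\delta)\le\omega_j.$$

See Appendix D for the proofs.

**Remark.** With $\delta=1$, part 3 gives $\|\log(\mu_j/\pi^*)\|_\infty\le\epsilon$ after $O(\omega_0+\log(1/\epsilon))$ data refreshes. From a coherent reference, $\omega_0=(\max r-\min r)/\beta$, so the count involves neither $H$ nor $|\mathcal A|$.

## 5 Exact Recovery from Off-Policy Data

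When the data cannot be refreshed, $T_\delta(\mu)$ is biased toward $\mu$. The bias disappears if the advantage is divided by its standard deviation before it is shifted. The objective becomes

$$F_\delta(\theta):=\sqrt{V(\theta)}+\delta\,\mathbb E_\mu[f-\ell_\theta],$$

and where $V>0$ its negative gradient is $\mathbb E_\mu[(A_\theta/\sqrt V+\delta)\nabla\ell_\theta]$.

The guarantees in this section use only the inequality $\ell_\theta\le\log p_\theta$. They apply to both diffusion families, under any parameterization.

### 5.1 A Sharp Threshold for the Shift

Let $e_\theta:=\log\pi^*-\ell_\theta$. The quantity

$$K(\theta):=\mathbb E_{\pi^*}e_\theta=\mathrm{KL}(\pi^*\|p_\theta)+\mathbb E_{\pi^*}\Gamma_\theta$$

measures the sampling error and the gap together.

**Lemma 6.** *If $\chi<\infty$, every model satisfies*

$$K(\theta)\le\mathbb E_\mu e_\theta+\chi\sqrt{V(\theta)},\qquad \mathrm{TV}(p_\theta,\pi^*)\le\mathbb E_\mu e_\theta+2\sqrt{(1+\chi^2)V(\theta)}.$$

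The term $\mathbb E_\mu e_\theta$ is what the grouped mean discards and the shift restores.

**Theorem 7.** *Suppose that the model class contains $\theta^*$ with $\ell_{\theta^*}=\log\pi^*$.*

1. *If $0<\delta\le1/\chi$, then $F_\delta(\theta)-F_\delta(\theta^*)\ge\delta K(\theta)$ for all $\theta$. Every minimizer therefore samples exactly from $\pi^*$ and has zero gap $\pi^*$-almost surely.*
2. *In the tabular masked family, with $H\ge2$ and $\mu$ positive, $\theta^*$ is the unique minimizing denoiser if and only if $0<\delta\le1/\chi$.*

See Appendix E.1 for both proofs.

**Remark.** Proposition 4 suggests that exact recovery requires weights proportional to $\pi^*/\mu$, and standardization supplies them implicitly. The function $\delta(\pi^*/\mu-1)$ is a subgradient of the standard deviation at zero precisely when $\delta\chi\le1$. Adding the shift $\delta$ turns it into $\delta\pi^*/\mu$.

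### 5.2 Finite Sample Analysis

We now allow a random prompt $c$. All distributions, and $Z$, are conditional on $c$. The quantities $V$, $\chi^2$, $K$, $\mathrm{TV}$ and $\mathbb E_\mu$ are averaged over $c$.

The data are $n$ i.i.d. triples $(c_i,x_i,x_i')$, with $x_i,x_i'$ drawn independently from $\mu(\cdot\mid c_i)$. One random corruption of a response $x$ gives an unbiased estimate $D_\theta(x)$ of $f(x)-\ell_\theta(x)$. In post-training, this costs one call to the model and one to the reference.

**Assumption 1.** The class $\Theta$ is finite and $1+\chi^2\le C$. For each $\theta\in\Theta$, we have $|f-\ell_\theta|\le B$ on the support of $\mu$. Given $(c,x)$, the error $D_\theta-(f-\ell_\theta)$ is sub-Gaussian with variance proxy $\nu^2$.

For each response, draw two independent batches of $m$ independent corruptions, with batch means $\bar D^{(1)}_\theta$ and $\bar D^{(2)}_\theta$. Define

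$$\hat V(\theta):=\frac1{2n}\sum_{i=1}^n\prod_{j=1}^2\big(\bar D^{(j)}_\theta(x_i)-\bar D^{(j)}_\theta(x_i')\big),\qquad \hat R(\theta):=\frac1n\sum_{i=1}^n\bar D^{(1)}_\theta(x_i),$$

$$\hat\theta\in\arg\min_{\theta\in\Theta}\Big\{\sqrt{\max\{\hat V(\theta),0\}}+\delta\hat R(\theta)\Big\}.$$

**Theorem 8.** *Suppose that Assumption 1 holds, $\delta=1/(3\sqrt C)$, and $L:=\log(8|\Theta|/\zeta)\le n$. With probability at least $1-\zeta$,*

$$\mathrm{TV}(p_{\hat\theta},\pi^*)\lesssim\sqrt C\left(\min_{\theta\in\Theta}\|\ell_\theta-\log\pi^*\|_{L^2(\mu)}+B\sqrt{\frac Ln}+\frac{\nu}{\sqrt m}\Big(\frac Ln\Big)^{1/4}\right),$$

*where the hidden constant is universal.*

*Proof sketch.* Multiplying independent batches makes $\hat V$ unbiased. It lies between $V/2$ and $3V/2$, up to a small additive error. The empirical objective then controls the right side of Lemma 6. See Appendix E.2. ∎

For a realizable class and $m\ge(\nu/B)^2\sqrt{n/L}$, the bound is $O(B\sqrt{CL/n})$. Exact likelihoods would not improve its dependence on $C$, $|\Theta|$ or $n$.

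**Proposition 9.** *Let $C\ge2$, $k\ge1$ and $n\ge Ck$. There are a distribution $\mu$ and $2^k$ gap-free models such that Assumption 1 holds, with $B=\log3$ and $\nu=0$, whichever of them is the target. Any estimator that observes $f$ only at the sampled responses has expected total variation error at least $\frac1{31}\sqrt{Ck/n}$ for one of these targets.*

**Remark.** Theorem 8 needs no convexity of $\Theta$, but it needs an upper bound $C$ on the coverage. It controls total variation, and hence the expectation of any bounded reward. It does not control the KL-regularized value. For masked models, it concerns the random-order sampler.

## 6 Conclusion

Whether the ELBO can replace the likelihood depends on the baseline. Under the grouped mean, zero loss is compatible with essentially any sampler. With a standardized advantage and a shift in $(0,1/\chi]$, the optimal policy is identified exactly and can be learned at the minimax rate. We have not shown that the $n^{-1/4}$ term is necessary when $m$ is constant. Our convergence results are limited to tabular denoisers, and our positive results assume scalar rewards.

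# Appendix

## A Related Work

**ELBO Surrogates in Post-Training.** Zhu et al. (2025) bound the Monte Carlo error relative to the DPO loss with exact ELBOs. Theorem 2 shows that this limiting loss itself has spurious global minimizers. Wallace et al. (2024) additionally move the expectation over corruptions outside the logistic function, and our negative results concern the loss before that step. Yu et al. (2026) and Ahmadi et al. (2026) use regression objectives related to $V$. Tang et al. (2026) discuss the bias of ELBO ratios and recast training as self-distillation.

**Controlling the Gap.** That the gap distorts policy gradients is known. Wang et al. (2025) use an upper bound on responses with negative advantage, and also discuss reward shifting. Hu et al. (2026) note that an update can change the gap while leaving the likelihood locally fixed.

The closest work is DiPOD (Jiang et al., 2026), which keeps the bound tight by training the ELBO on the model's own samples. Such a term amounts to an on-policy baseline shift, so we claim no novelty for that update. Our additions are the non-identifiability theorems, the classification of stationary points, and exact, rate-optimal recovery from off-policy data.

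**Variance Losses and Pessimism.** The baseline shift is due to Arnal et al. (2025). Its interpretation as pessimism is due to Cao et al. (2026), building on Liu et al. (2024). Advantage standardization comes from GRPO (Shao et al., 2024). The duality between standard deviation and $\chi^2$ is classical (see Duchi and Namkoong, 2019), as are exact penalties and double sampling. Richter and Berner (2024) and Ou et al. (2026) apply variance losses to exact path or transition probabilities, where no variational gap enters.

**Non-uniqueness of Drifts.** It is well known that suitably divergence-free fields preserve the marginals of a diffusion (see Horvat and Pfister, 2024). Theorem 1 shows that this freedom suffices to prescribe the entire ELBO up to a constant.

## B Technical Lemmas

**Lemma B.1** (Superposition; Figalli, 2008, Theorem 2.6). *Let $b$ be bounded and Borel. Let $(p_t)_{t\in[0,1]}$ be a weakly continuous curve of probability measures that solves $\partial_tp_t=\frac12\Delta p_t-\operatorname{div}(p_tb)$ in distributions. Then some weak solution of $dY=b\,dt+dW$ has marginals $p_t$.*

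By Girsanov's theorem, this solution is unique in law given $p_0$.

**Lemma B.2** (Vershynin, 2018, Chapter 2). *Let $X_1,\dots,X_n$ be independent and centered, with average $\bar X$, and let $0<L\le n$. Each of the following holds with probability at least $1-2e^{-L}$.*

1. *If $|X_i|\le a$ and $\operatorname{Var}X_i\le v$, then $|\bar X|\le\sqrt{2vL/n}+2aL/(3n)$.*
2. *If $X_i$ is sub-Gaussian with variance proxy $v_i$, then $|\bar X|\le n^{-1}\sqrt{2L\sum_iv_i}$.*
3. *If $X_i$ is a product of two centered sub-Gaussian variables with variance proxy $v$, then $|\bar X|\lesssim v\sqrt{L/n}$.*

## C Proofs from Section 3

### C.1 Proof of Theorem 1

*Step 1: a gap-free model for $p$.* We use Föllmer's drift. Let $h_t(y):=\mathbb E\,e^{g(y+W_{1-t})}$. This function is $C^{1,2}$ with bounded derivatives and lies between two positive constants. It satisfies $\partial_th+\frac12\Delta h=0$, $h_0(0)=1$ and $h_1=e^g$.

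Put $b^p:=\nabla\log h$ and $p_t:=h_t\varphi_t$. Then $(p_t)$ is a weakly continuous curve of probability measures from the point mass at $0$ to $p$. Differentiation gives

$$\partial_tp_t=\tfrac12\Delta p_t-\operatorname{div}(p_tb^p).\tag{2}$$

The bridge to $x$ has drift $(x-y)/(1-t)$, and $(\partial_t+\frac12\Delta)\log h=-\frac12|b^p|^2$. By Itô's formula for $\log h$ along the bridge, the integral in (1) for $b^p$ equals $g(x)$. Hence $\ell_{b^p}=\log p$.

*Step 2: the energy density.* For $t\in[\frac12,1)$, define

$$\gamma(t,y):=2\Lambda+2G(y/t)-\frac{2t-1}{2t^2}(\Delta G)(y/t).$$

Since $0\le(2t-1)/(2t^2)\le\frac12$, we have $\Lambda\le\gamma\le3\Lambda$.

If $y\sim q_t(\cdot\mid x)$, then $y/t\sim N(x,\frac{1-t}tI)$. So $u(t):=\mathbb E\,G(y/t)$ satisfies $u'(t)=-\mathbb E[(\Delta G)(y/t)]/(2t^2)$ and $u(1)=G(x)$. Integrating the derivative of $(2t-1)u(t)$ gives

$$\int_{1/2}^1\mathbb E_{y\sim q_t(\cdot|x)}\gamma(t,y)\,dt=\Lambda+G(x).\tag{3}$$

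*Step 3: a field with this energy density.* Let $N:=p_t\sqrt{2\gamma}$, which is continuous and positive. Write $y=(y',y'')$ with $y'\in\mathbb R^2$. Define $\psi(t,y)$ as the infimum of $\int_PN(t,z,y'')\,|dz|$ over planar polygonal paths $P$ from $0$ to $y'$. For each fixed list of interior vertices, this integral is continuous in $(t,y)$. Thus $\psi$ is upper semicontinuous, and in particular Borel.

Fix $(t,y'')$ and $y'\ne0$. Let $\mathcal B$ be the closed disc of radius $\rho<|y'|$ about $y'$. Appending a segment to a path gives

$$|\psi(z)-\psi(y')|\le|z-y'|\max_{\mathcal B}N\qquad(z\in\mathcal B).$$

Cutting a path at its last visit to $\partial\mathcal B$ gives

$$\psi(y')\ge\min_{\partial\mathcal B}\psi+\rho\min_{\mathcal B}N.$$

The segment argument also shows that $\psi$ is locally Lipschitz on the plane, so it is differentiable almost everywhere. At each point of differentiability $y'\neq0$, letting $\rho\to0$ in the two inequalities yields $|\nabla_{y'}\psi|=N$.

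For $t\in[\frac12,1)$, set

$$v:=p_t^{-1}(-\partial_2\psi,\ \partial_1\psi,\ 0,\dots,0)$$

wherever this vector exists and has norm $\sqrt{2\gamma}$. Set $v:=0$ at all other points and times. Then $v$ is Borel and $|v|\le\sqrt{6\Lambda}$. For each $t\in[\frac12,1)$, we have $\frac12|v|^2=\gamma$ for almost every $y$.

For $\eta\in C_c^\infty(\mathbb R^d)$, integration by parts in $y'$ gives

$$\int p_t\,v\cdot\nabla\eta\,dy=\int\psi\,(\partial_2\partial_1\eta-\partial_1\partial_2\eta)\,dy=0.\tag{4}$$

Since $p_tv$ is integrable, a cutoff extends (4) to all bounded smooth $\eta$ with bounded gradient.

*Step 4: the sampler.* Let $b:=b^p+v$. By (2) and (4), the curve $(p_t)$ solves the Fokker–Planck equation for $b$. Lemma B.1 and uniqueness in law give $p_b=p$.

*Step 5: the ELBO.* By (1) and Step 1,

$$\ell_b(x)-\log p(x)=\int_{1/2}^1\mathbb E_{y\sim q_t(\cdot|x)}\Big[v\cdot\Big(\frac{x-y}{1-t}-b^p\Big)-\gamma\Big]dt.$$

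For $t<1$, write $q_t(y\mid x)=p_t(y)\eta(y)$, where $\eta(y)=\varphi_{1-t}(x-y)/(h_t(y)\varphi_1(x))$. This $\eta$ is smooth and bounded, with bounded gradient, and $\nabla\log\eta=\frac{x-y}{1-t}-b^p$. The first term in the expectation is therefore $\int p_tv\cdot\nabla\eta$, which vanishes by (4). Now (3) gives $\ell_b=\log p-G-\Lambda=f-\Lambda$. ∎

### C.2 Proof of Theorem 2

Relabel the positions so that the prescribed order is $(H,\dots,1)$. Start from the coherent denoiser of $p$. We change only the conditionals with $S=\{1,\dots,k\}$ and $i=k+1$, for $0\le k<H$.

Let $G_H(x)$ be $f(x)$ minus the contribution of all other conditionals to the ELBO. For $k=H-1,\dots,0$, define

$$G_k(x_{1:k}):=w_k\log\sum_ae^{G_{k+1}(x_{1:k},a)/w_k},\qquad p_\theta(a\mid k+1,x_{1:k}):=e^{(G_{k+1}(x_{1:k},a)-G_k(x_{1:k}))/w_k}.$$

These are positive distributions. Their contribution to the ELBO telescopes to $G_H(x)-G_0$, so $\ell_\theta=f-G_0$.

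If $\sigma$ uses no changed conditional, then $p^\sigma_\theta=p$. Since $H\ge2$, this includes the prescribed order. A uniform order uses the $k$-th changed conditional with probability $w_k$. Hence

$$\mathrm{TV}(p_\theta,p)\le\sum_{k=0}^{H-1}w_k\le\frac1H\Big(2+\frac{H-2}{H-1}\Big)<\frac3H.\qquad∎$$

### C.3 Proof of Proposition 3

Let $\lambda:=1/\beta$, $\alpha_k:=2^{-k}w_k$ and $\kappa:=H^{-1}\sum_{k=0}^{H-1}\alpha_k\ge H^{-2}$. Consider the line, parameterized by $s$, on which $\theta(a\mid1,x_S)=as\alpha_{|S|}$ and all other logits vanish.

On this line, $\ell_\theta(x)=\kappa sx_1+\text{const}$. Under $p_\theta$ the tokens are independent, $x_2,\dots,x_H$ are uniform, and $x_1$ has mean

$$\bar r(s)=\frac1H\sum_{k=0}^{H-1}\tanh(s\alpha_k).$$

Let $\bar x\in\{0,\bar r(s)\}$ be the mean of $x_1$ under $\mu$. Then $A_\theta=(\lambda-\kappa s)(x_1-\bar x)$. The coordinate of $U_0$ for the logit $\theta(a\mid i,x_S)$ is

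$$w_{|S|}\,\mathbb E_{X\sim\mu}\big[A_\theta(X)\,\mathbf 1\{X_S=x_S\}\big(\mathbf 1\{X_i=a\}-p_\theta(a\mid i,x_S)\big)\big].$$

For $i\ne1$ it vanishes, because $X_i$ is uniform and independent of $(X_1,X_S)$. For $i=1$ it equals $a\alpha_{|S|}(\lambda-\kappa s)(1-\bar x^2)/2$.

The flow therefore stays on the line, with $\dot s=(\lambda-\kappa s)(1-\bar x^2)/2$. On $[0,\lambda/\kappa]$ the factor $1-\bar x^2$ is bounded away from zero. So $s\to\lambda/\kappa\le\lambda H^2$, where $A_\theta\equiv0$.

Finally, use $\tanh z\le1$ for $k=0$ and $\tanh z\le z$ for $k\ge1$:

$$\bar r(\lambda/\kappa)\le\frac1H+\lambda\sum_{k=1}^{H-1}\frac{2^{-k}}{\binom{H-1}k}\le\frac1H+\lambda\Big(\frac1{H-1}+2^{1-H}\Big)\le\frac{1+3\lambda}H.\qquad∎$$

## D Proofs from Section 4

### D.1 Proof of Proposition 4

Let $M[x_S]$ be the mass of the responses that agree with $x_S$. The coordinate of the update for the logit $\theta(a\mid i,x_S)$ is

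$$w_{|S|}\big(M[x_S,\,x_i=a]-p_\theta(a\mid i,x_S)\,M[x_S]\big).$$

If all coordinates vanish, applying these identities along an order $\sigma$ gives $M(x)=M(\mathcal X)p^\sigma_\theta(x)$.

Conversely, suppose this holds for every $\sigma$. Given $(S,i)$, choose an order that lists $S$ first and $i$ next. Summing over the remaining tokens shows that the corresponding coordinates vanish.

If $M(\mathcal X)=0$, then $M\equiv0$. Otherwise all the $p^\sigma_\theta$ equal $M/M(\mathcal X)$. ∎

### D.2 Proof of Theorem 5

By Proposition 4, $\theta$ is stationary if and only if it is coherent and

$$A_\theta+\delta=\delta\,p_\theta/\mu.\tag{5}$$

For coherent $\theta$, we have $A_\theta=-\log(p_\theta/\pi^*)+\text{const}$. Both sides of (5) have $\mu$-mean $\delta$, so (5) is equivalent to

$$\log(p_\theta/\pi^*)+\delta\,p_\theta/\mu=\text{const}.\tag{6}$$

*Part 1.* The objective defining $T_\delta(\mu)$ is strictly convex. Its minimizer is positive, because $z\log z$ has slope $-\infty$ at zero. Its first-order condition is (6). This proves existence and uniqueness of the stationary denoiser.

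For convergence, note that

$$\mathcal L_\delta(\theta)\ge\delta\,\mathbb E_\mu f+\delta\sum_S\sum_{i\notin S}w_{|S|}\,\mathbb E_\mu[-\log p_\theta(x_i\mid i,x_S)].$$

Each negative log-probability is nonnegative and appears with positive weight. Since $\mathcal L_\delta$ does not increase along the flow, all conditional probabilities stay bounded away from zero. The flow conserves the sum of the logits in each softmax, so the logits stay bounded. Every limit point of a bounded gradient flow is stationary. Hence the denoiser converges to the unique stationary one.

*Part 2.* With $\mu=p_\theta$, condition (6) says that $p_\theta=\pi^*$.

*Part 3.* Let $u_j:=\log(\mu_j/\pi^*)$ and $\rho:=\mu_{j+1}/\mu_j$. By (6), $u_{j+1}+\delta\rho$ is constant. Let $x$ maximize and $y$ minimize $u_{j+1}$. Then $\rho(y)=\rho(x)+\omega_{j+1}/\delta$. Also $\rho(x)=\min\rho\le1$, since $\mathbb E_{\mu_j}\rho=1$. Using $u_j=u_{j+1}-\log\rho$,

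$$\omega_j\ge u_j(x)-u_j(y)=\omega_{j+1}+\log\frac{\rho(y)}{\rho(x)}\ge\omega_{j+1}+\log\Big(1+\frac{\omega_{j+1}}\delta\Big).\qquad∎$$

## E Proofs from Section 5

### E.1 Proofs of Lemma 6 and Theorem 7

**Proof of Lemma 6.** Fix a prompt and write $e=e_\theta$, so that $V=\operatorname{Var}_\mu e$. By Cauchy–Schwarz,

$$K-\mathbb E_\mu e=\operatorname{Cov}_\mu(\pi^*/\mu,\,e)\le\chi\sqrt V.$$

Since $p_\theta/\pi^*\ge\exp(-e)\ge1-e$ and $K\ge0$,

$$\mathrm{TV}(p_\theta,\pi^*)=\mathbb E_{\pi^*}(1-p_\theta/\pi^*)_+\le\mathbb E_{\pi^*}e_+\le K+\mathbb E_{\pi^*}(e-K)_+.$$

Because $K$ is the $\pi^*$-mean of $e$,

$$\mathbb E_{\pi^*}(e-K)_+=\tfrac12\mathbb E_{\pi^*}|e-K|\le\mathbb E_{\pi^*}|e-\mathbb E_\mu e|\le\sqrt{(1+\chi^2)V}.$$

These bounds prove the lemma for one prompt. Averaging over prompts and applying Cauchy–Schwarz again proves it for the averaged quantities of Section 5.2. ∎

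**Proof of Theorem 7.** Since $e_{\theta^*}=0$ and $f-\ell_\theta=e_\theta+\log Z$,

$$F_\delta(\theta)-F_\delta(\theta^*)=\sqrt{V(\theta)}+\delta\,\mathbb E_\mu e_\theta.\tag{7}$$

*Case $0<\delta\le1/\chi$.* By Lemma 6, (7) is at least $\delta K(\theta)$. This proves part 1. In the tabular family, $K=0$ holds only for the coherent denoiser of $\pi^*$.

*Case $\delta\le0$.* Apply Theorem 2 with some $p\ne\pi^*$. The resulting denoiser differs from $\theta^*$, since $p_\theta^\sigma=p$ for one order. Its $e_\theta$ is constant, and so equals $K(\theta)\ge0$. Hence (7) is at most zero, and $\theta^*$ is not the unique minimizer.

*Case $\delta\chi>1$.* Let $u:=1-\pi^*/\mu$, so that $\mathbb E_\mu u=0$, $\operatorname{Var}_\mu u=\chi^2$ and $\mathbb E_{\pi^*}u=-\chi^2$. Take the coherent denoiser of the distribution proportional to $\pi^*\exp(tu)$. It has $e_\theta=-tu+\log\mathbb E_{\pi^*}\exp(tu)$. For small $t>0$, (7) equals $t\chi(1-\delta\chi)+O(t^2)<0$. ∎

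### E.2 Proof of Theorem 8

Let $\varepsilon:=B\sqrt{L/n}+\nu m^{-1/2}(L/n)^{1/4}$ and $R(\theta):=\mathbb E_\mu[f-\ell_\theta]$. Fix $\theta$ and set $d_i:=(f-\ell_\theta)(x_i)-(f-\ell_\theta)(x_i')$.

The two factors in the $i$-th term of $\hat V$ are $d_i+\xi_i$ and $d_i+\xi_i'$. Given the prompts and responses, the errors $\xi_i,\xi_i'$ are independent, centered and sub-Gaussian with variance proxy $v:=2\nu^2/m$. We have

$$\hat V=V_n+\frac1{2n}\sum_id_i(\xi_i+\xi_i')+\frac1{2n}\sum_i\xi_i\xi_i',\qquad V_n:=\frac1{2n}\sum_id_i^2.$$

Each $d_i^2/2$ lies in $[0,2B^2]$ and has mean $V$, so its variance is at most $2B^2V$. Apply Lemma B.2, conditionally on the prompts and responses for the second and third lines:

$$\begin{aligned}
|V_n-V|&\le V/4+6B^2L/n,\\
\Big|\frac1{2n}\sum_id_i(\xi_i+\xi_i')\Big|&\le\sqrt{2vV_nL/n}\le V_n/5+3vL/n,\\
\Big|\frac1{2n}\sum_i\xi_i\xi_i'\Big|&\lesssim v\sqrt{L/n},\\
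|\hat R-R|&\lesssim(B+\nu/\sqrt m)\sqrt{L/n}.
\end{aligned}$$

By a union bound, all four hold for every $\theta$ with probability at least $1-8|\Theta|e^{-L}=1-\zeta$. On this event, for a universal constant $c_0$, we have $|\hat V-V|\le V/2+c_0^2\varepsilon^2$ and $|\hat R-R|\le c_0\varepsilon$. In particular,

$$\sqrt{V/2}-c_0\varepsilon\le\sqrt{\max\{\hat V,0\}}\le\sqrt{3V/2}+c_0\varepsilon.$$

The difference $R(\theta)-\mathbb E_\mu e_\theta$ does not depend on $\theta$. Also $2\delta\sqrt C=2/3<1/\sqrt2$ and $\delta\le1/3$. For any $\theta\in\Theta$, Lemma 6 and the optimality of $\hat\theta$ therefore give

$$\begin{aligned}
\delta\,\mathrm{TV}(p_{\hat\theta},\pi^*)&\le\delta\,\mathbb E_\mu e_{\hat\theta}+\sqrt{V(\hat\theta)/2}\\
&\le\delta\,\mathbb E_\mu e_\theta+\sqrt{3V(\theta)/2}+4c_0\varepsilon\\
&\le2\|e_\theta\|_{L^2(\mu)}+4c_0\varepsilon.
\end{aligned}$$

Divide by $\delta$ and minimize over $\theta$. ∎

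### E.3 Proof of Proposition 9

Take one prompt and $H=1$, so that every ELBO is exact. The vocabulary consists of $0$ and the pairs $(j,s)$ with $j\in[k]$ and $s=\pm1$. Let $\eta:=\sqrt{Ck/(15n)}<1$. For $z\in\{\pm1\}^k$, define

$$\mu(j,s)=\frac1{8n},\quad\mu(0)=1-\frac k{4n},\qquad\pi_z(j,s)=\frac\eta{2k}\Big(1+\frac{sz_j}2\Big),\quad\pi_z(0)=1-\eta.$$

The class is $\{\pi_z\}$, and the target with index $z$ has $f=\log\pi_z$. Log-ratios within the class are at most $\log3$, and

$$1+\chi^2(\pi_z\|\mu)\le\frac43+\frac{5\eta^2n}k=\frac43+\frac C3\le C.$$

Draw $z$ uniformly. For each $j$, neither $(j,+1)$ nor $(j,-1)$ appears among the $2n$ responses with probability $(1-\frac1{4n})^{2n}\ge\frac12$. On this event, $z_j$ is uniform given the observations.

The two candidate restrictions of $\pi_z$ to these two tokens are at $\ell_1$ distance $\eta/k$. Any estimate therefore has conditional expected $\ell_1$ error at least $\eta/(2k)$ on them. Summing over $j$,

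$$\mathbb E\,\mathrm{TV}\ge\frac12\cdot k\cdot\frac12\cdot\frac\eta{2k}=\frac\eta8\ge\frac1{31}\sqrt{\frac{Ck}n}.$$

Some $z$ attains at least this average. ∎
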